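\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of Convergence for the SF Reinforce Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Bhatnagar's theorem that the smoothed
functional (SF) Reinforce algorithm converges almost surely to the internally
chain recurrent set of a projected gradient ODE. The proof rests on one
inequality for the squared distance from the iterates to a fixed feasible
point. It needs no reflection process, no second derivatives and no theorem on
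stochastic approximation. An appendix, not used in the proof, shows that the
target set consists of equilibria when the policies are smooth enough, and
that it cannot be replaced by the set of equilibria in general.
\end{abstract}

\section{Introduction}

Policy gradient methods \cite{sutton} tune a parameterized policy by following
noisy estimates of the gradient of its expected cost. Reinforce
\cite{williams} obtains such an estimate from one episode through a likelihood
ratio. The SF Reinforce algorithm of Bhatnagar \cite{bhatnagar} uses the
smoothed functional estimator \cite{katkul} instead. It runs the episode at a
parameter perturbed by $\delta\Delta$, where $\Delta$ is a standard Gaussian
vector, and multiplies the total cost by $\Delta/\delta$. Each update is then
projected onto a compact set $C$. The main result of \cite{bhatnagar},
Theorem~2 there, states that the iterates converge almost surely to the set
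$\bar H$ of internally chain recurrent points of the projected gradient ODE.
Signed and clipped variants were later studied in \cite{deepak}.

The proof in \cite{bhatnagar} expands the value function to second order,
shows that its gradient is Lipschitz, controls the noise, and then appeals to
the Kushner--Clark theorem \cite[Theorem 5.3.1]{kushcla}. The treatment of the
projection is contained in that theorem. The classical method
\cite{kushcla,kushyin} collects the corrections made by the projection into a
reflection process. One proves that this process is asymptotically
equicontinuous, that its limits are Lipschitz, and that their derivatives lie
in the normal cones of $C$. Borowski and Miasojedow \cite{borowski} report a
gap in the textbook version of this argument and give a full proof for
rectangles. Other approaches are set up for monotone operators \cite{bianchi}
or for noise of locally bounded variance \cite{davis}. Here the objective is
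nonconvex and the variance is of order $\delta^{-2}$.

In this paper we do not track the corrections at all. We use only that
projecting onto $C$ cannot increase the distance to a point $z\in C$. This
gives a single inequality, valid for all $z$ at once (Lemma~\ref{lem:basic}).
Taking $z$ to be an earlier iterate gives compactness of the interpolated
paths. Taking $z$ next to a point of a limit path shows that this path solves
the ODE. The shortcut is available because the unprojected increments are
square summable, which the general theory does not assume but the step-size
condition of \cite{bhatnagar} provides.

The ingredients have earlier sources. The one-step distance inequality is
standard for convex stochastic subgradient methods \cite{ermoliev}.
Recognizing solutions through their distances to test points is the idea of
B\'enilan's integral solutions \cite{benilan}. The last step, from limit paths
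to chains, follows Bena\"im \cite{benaim} and Bena\"im, Hofbauer and Sorin
\cite{bhs}. We prove everything that we use from these works. Apart from
elementary analysis, the only result assumed in the proof is that
$L^2$-bounded martingales converge almost surely.

\section{The Basic MDP Setting}

\subsection{Episodes and Proper Policies}

Consider a Markov decision process with non-terminal states $1,\ldots,p$, one
terminal state, finitely many actions and single-stage costs $g(s,a,s')$. An
episode starts from a non-terminal state drawn from a distribution $\nu$, and
ends at the first time $T$ at which the terminal state is reached. Let $G$ be
the sum of its $T$ single-stage costs. A stationary randomized policy is
\emph{proper} if $P(T>p)<1$ from every initial state.

\subsection{The Performance Objective}

The policy $\phi_\theta$ chooses action $a$ in state $s$ with probability
$\phi_\theta(s,a)$. Let $V_\theta$ be its value function, and put
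\[
F(\theta)=E_\theta[G]=\sum_s\nu(s)V_\theta(s),\qquad h=-\nabla F .
\]
As in \cite{bhatnagar}, the parameter is kept in a rectangle
$C=\prod_{i=1}^d[l_i,r_i]$ with $l_i<r_i$. General compact convex sets are
treated in the remark after Theorem~\ref{thm:main}.

\begin{assumption}\label{as:policy}
Each $\phi_\theta(s,a)$ is continuously differentiable in $\theta$, and
$\phi_\theta$ is proper for every $\theta\in C$.
\end{assumption}

\section{The SF Reinforce Algorithm}

Let $\Gamma$ be the nearest-point projection onto $C$, and let
$\theta(0)\in C$. At step $n$, draw $\Delta(n)\sim N(0,I_d)$ independently of
the past. Run a fresh episode with parameter
$\Pi(\theta(n)+\delta_n\Delta(n))$, where $\Pi$ is specified below, and let
$G^n$ be its total cost. The update is
\begin{equation}\label{eq:alg}
\theta(n+1)=\Gamma\bigl(\theta(n)+a(n)Y_n\bigr),\qquad
Y_n=-\Delta(n)\frac{G^n}{\delta_n}.
\end{equation}

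\begin{assumption}\label{as:steps}
The numbers $a(n),\delta_n>0$ satisfy $\delta_n\to0$, $\sum_n a(n)=\infty$ and
$\sum_n(a(n)/\delta_n)^2<\infty$.
\end{assumption}

Two choices of $\Pi$ appear in \cite{bhatnagar}, and our proof covers both.
\begin{itemize}
\item[(P)] $\Pi=\Gamma$, as in the first description of the algorithm there.
Episodes use parameters in $\Theta=C$.
\item[(U)] $\Pi$ is the identity, as in the analysis there. Episodes use
parameters in $\Theta=\R^d$, so $\phi_\theta$ is defined on all of $\R^d$. For
this version we also keep the standing hypothesis of
\cite[Section II-A]{bhatnagar} that every policy is proper.
\end{itemize}

\section{Convergence Analysis}

We start with the returns and the mean of the update.

\begin{lemma}\label{lem:returns}
$F$ is continuously differentiable on $\Theta$, and
$K_0=\sup_{\theta\in\Theta}E_\theta[G^2]$ is finite.
\end{lemma}

\begin{proof}
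The policies in use lie in a compact set of proper policies, namely
$\{\phi_\theta:\theta\in C\}$ in (P) and the set of all stationary randomized
policies in (U). By continuity, $P(T>p)\le\kappa<1$ uniformly over this set
and over initial states. The Markov property gives $P(T>kp)\le\kappa^k$, and
$|G|\le T\max|g|$, so $K_0<\infty$.

Let $P_\theta$ be the transition matrix among the non-terminal states and
$\bar g_\theta$ the vector of expected single-stage costs. Since
$\|P_\theta^p\|_\infty\le\kappa$, we have
$V_\theta=(I-P_\theta)^{-1}\bar g_\theta$, which is continuously
differentiable in $\theta$.
\end{proof}

For $\theta\in C$, $\delta>0$ and $\Delta\sim N(0,I_d)$, define
\[
b(\theta,\delta)=-\frac1\delta\,
E\bigl[\Delta\,F(\Pi(\theta+\delta\Delta))\bigr].
\]

\begin{proposition}\label{prop:mean}
$\|b\|$ is bounded by a constant $K$. As $\theta\to x$ in $C$ and
$\delta\to0$, every limit point of $b_i(\theta,\delta)$ equals $w\,h_i(x)$ for
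some $w\in[\frac12,1]$. One can take $w=1$ if $l_i<x_i<r_i$, and always in
version (U).
\end{proposition}

\begin{proof}
Put $D=(\Pi(\theta+\delta\Delta)-\theta)/\delta$. Each $D_j$ is a function of
$\Delta_j$ alone and lies between $0$ and $\Delta_j$. Since $E[\Delta]=0$,
\[
b(\theta,\delta)=-E\Bigl[\Delta\,
\frac{F(\theta+\delta D)-F(\theta)}{\delta}\Bigr].
\]
The quotient is at most a constant times $\|\Delta\|$ in absolute value. This
follows from the mean value theorem when $\delta\|D\|\le1$ and from the
boundedness of $F$ otherwise. Hence $b$ is bounded. For fixed $\Delta$, the
quotient equals $\ip{\nabla F(x)}{D}+o(1)$. Since $E[\Delta_iD_j]=0$ for
$j\ne i$, dominated convergence gives
\[
b_i(\theta,\delta)=E[\Delta_iD_i]\,h_i(x)+o(1).
\]
Now $0\le\Delta_iD_i\le\Delta_i^2$. In (U), or if $l_i<x_i<r_i$, we eventually
have $D_i=\Delta_i$ for each value of $\Delta_i$, so $E[\Delta_iD_i]\to1$.
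Otherwise this equality still holds eventually for each value of $\Delta_i$
pointing into $[l_i,r_i]$, so $\liminf E[\Delta_iD_i]\ge\frac12$.
\end{proof}

Let $t(n)=\sum_{k<n}a(k)$. For $t(n)\le t<t(n+1)$, put $X(t)=\theta(n)$ and
$B(t)=b(\theta(n),\delta_n)$. The next inequality is all that we shall use
about the recursion.

\begin{lemma}\label{lem:basic}
Almost surely, there is a function $\rho\ge0$ with $\rho(t)\to0$ as
$t\to\infty$ such that, for all $z\in C$ and $0\le t\le t'$,
\begin{equation}\label{eq:basic}
\|X(t')-z\|^2\le\|X(t)-z\|^2+2\int_t^{t'}\ip{B(u)}{X(u)-z}\,du+\rho(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal F_n$ be the history before $\Delta(n)$ is drawn. Conditioning
first on $\mathcal F_n$ and $\Delta(n)$, we obtain
$E[Y_n\mid\mathcal F_n]=b(\theta(n),\delta_n)$ and
$E\|Y_n\|^2\le dK_0/\delta_n^2$. Put $M_{n+1}=Y_n-b(\theta(n),\delta_n)$.
Since $\Gamma$ is nonexpansive and fixes $z$,
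\begin{align*}
\|\theta(n+1)-z\|^2\le{}&\|\theta(n)-z\|^2
+2a(n)\ip{b(\theta(n),\delta_n)}{\theta(n)-z}\\
&+2a(n)\ip{M_{n+1}}{\theta(n)}-2\ip{a(n)M_{n+1}}{z}+a(n)^2\|Y_n\|^2 .
\end{align*}
The three series
\[
\sum_n a(n)\ip{M_{n+1}}{\theta(n)},\qquad \sum_n a(n)M_{n+1},\qquad
\sum_n a(n)^2\|Y_n\|^2
\]
converge almost surely. Indeed, by Assumption~\ref{as:steps}, the first two
are $L^2$-bounded martingales and the third has finite mean. None of them
involves $z$, and $C$ is bounded. So the sum of the second line over
$m\le n<m'$ tends to zero as $m\to\infty$, uniformly in $m'$ and $z\in C$.

Summing therefore gives \eqref{eq:basic} for $t=t(m)$ and $t'=t(m')$. Moving
$t$ and $t'$ within their grid intervals leaves $X(t)$ and $X(t')$ unchanged.
It alters the integral by at most $K\operatorname{diam}(C)\,(a(m)+a(m'))$,
which also tends to zero.
\end{proof}

The ODE associated with \eqref{eq:alg} is
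\begin{equation}\label{eq:ode}
\dot x=\bar\Gamma(h(x)),\qquad
\bar\Gamma(h(x))=\lim_{\eta\downarrow0}\frac{\Gamma(x+\eta h(x))-x}{\eta}.
\end{equation}
The $i$th component of its right side is $h_i(x)$ if $l_i<x_i<r_i$, is
$\max(h_i(x),0)$ if $x_i=l_i$, and is $\min(h_i(x),0)$ if $x_i=r_i$. A
\emph{solution} is a Lipschitz path in $C$ that satisfies \eqref{eq:ode}
almost everywhere.

We recall the usual definitions \cite{benaim,bhs}. An
\emph{$(\epsilon,\tau)$-chain} from $y$ to itself consists of solutions
$x^1,\ldots,x^m$ and durations $\tau_1,\ldots,\tau_m\ge\tau$ such that
\[
\|y-x^1(0)\|<\epsilon,\qquad
\|x^j(\tau_j)-x^{j+1}(0)\|<\epsilon\quad(j<m),\qquad
\|x^m(\tau_m)-y\|<\epsilon .
\]
A compact set $L$ is \emph{internally chain recurrent} if every $y\in L$ lies
on a solution $\R\to L$ and, for all $\epsilon,\tau>0$, has an
$(\epsilon,\tau)$-chain to itself made of solutions in $L$. The union $\bar H$
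of these sets is the set of internally chain recurrent points.

Fix from now on a sample path on which Lemma~\ref{lem:basic} holds. Call
$x:\R\to C$ a \emph{limit path} if $X(t_k+\cdot)\to x$ uniformly on bounded
intervals for some sequence $t_k\to\infty$.

\begin{lemma}\label{lem:paths}
Every sequence $t_k\to\infty$ has a subsequence along which $X(t_k+\cdot)$
converges to a limit path. Every limit path is a solution of \eqref{eq:ode}.
\end{lemma}

\begin{proof}
Let $S=\sup_{t\le u\le t'}\|X(u)-X(t)\|$. Applying \eqref{eq:basic} on each
interval $[t,u]$ with $z=X(t)$ gives $S^2\le2K(t'-t)S+\rho(t)$. Hence
\begin{equation}\label{eq:lip}
\|X(t')-X(t)\|\le 2K(t'-t)+\sqrt{\rho(t)} .
\end{equation}
Choose a subsequence along which $X(t_k+u)$ converges for every rational $u$.
By \eqref{eq:lip}, it converges uniformly on bounded intervals. By
\eqref{eq:lip} again, every limit path is Lipschitz, and so is differentiable
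almost everywhere.

Let $x=\lim_kX(t_k+\cdot)$ be differentiable at $t$. Fix $z\in C$ and a number
\[
\beta>\limsup_{\theta\to x(t),\ \delta\to0}\ip{b(\theta,\delta)}{\theta-z}.
\]
If $t'>t$ is close to $t$ and $k$ is large, the integrand in \eqref{eq:basic}
is at most $\beta$ on $[t_k+t,\,t_k+t']$. Letting $k\to\infty$ gives
$\|x(t')-z\|^2-\|x(t)-z\|^2\le2\beta(t'-t)$. Dividing by $t'-t$ and letting
$t'\downarrow t$ gives $\ip{\dot x(t)}{x(t)-z}\le\beta$. As $b$ is bounded, we
conclude that
\begin{equation}\label{eq:vi}
\ip{\dot x(t)}{z-x(t)}\ \ge\
\liminf_{\theta\to x(t),\ \delta\to0}\ip{b(\theta,\delta)}{z-x(t)}
\qquad\text{for all }z\in C .
\end{equation}

We now read off \eqref{eq:ode} from Proposition~\ref{prop:mean}. Let $e_i$ be
the $i$th unit vector and let $\eta>0$ be small. If $l_i<x_i(t)<r_i$, the two
choices $z=x(t)\pm\eta e_i$ give $\dot x_i(t)=h_i(x(t))$. If $x_i(t)=l_i$,
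then $x_i(\cdot)$ has a minimum at $t$, so $\dot x_i(t)=0$. The choice
$z=x(t)+\eta e_i$ then gives $0\ge w\,h_i(x(t))$ for some $w\ge\frac12$. Thus
$\max(h_i(x(t)),0)=0=\dot x_i(t)$. The case $x_i(t)=r_i$ is symmetric.
\end{proof}

\begin{theorem}[Theorem 2 of \cite{bhatnagar}]\label{thm:main}
Under Assumptions~\ref{as:policy} and~\ref{as:steps}, in both versions (P) and
(U), $\operatorname{dist}(\theta(n),\bar H)\to0$ almost surely.
\end{theorem}

\begin{proof}
Let $L$ be the set of limit points of $\theta(n)$. It is compact and
$\operatorname{dist}(\theta(n),L)\to0$, so it suffices to show that $L$ is
internally chain recurrent. Every limit path takes its values in $L$. If
$y=\lim_k\theta(n_k)\in L$, then Lemma~\ref{lem:paths} with $t_k=t(n_k)$ gives
a solution $\R\to L$ through $y$.

Fix $\epsilon,\tau>0$. For all large $t$, the path $X(t+\cdot)$ is at distance
less than $\epsilon/2$ on $[0,2\tau]$ from some limit path. Otherwise a
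sequence of exceptional times would contradict Lemma~\ref{lem:paths}. Choose a
large $t$ and a time $t'\ge t+\tau$ such that $X(t)$ and $X(t')$ are within
$\epsilon/2$ of $y$. Cut $[t,t']$ into intervals with lengths in
$[\tau,2\tau]$, and on each of them replace $X$ by such a limit path. The
result is an $(\epsilon,\tau)$-chain in $L$ from $y$ to itself.
\end{proof}

\begin{remark}
In version (U), the theorem holds for every compact convex $C$. Only the last
paragraph of the proof of Lemma~\ref{lem:paths} changes. Write $x,\dot x,h$
for the values at time $t$, and put $v=h-\dot x$. Then \eqref{eq:vi} says that
$\ip{v}{z-x}\le0$ for all $z\in C$. In particular $\ip{v}{x(\cdot)}$ has a
maximum at $t$, so $\ip{v}{\dot x}=0$. The vector
$\xi=(\Gamma(x+\eta h)-x)/\eta$ satisfies $\ip{v}{\xi}\le0$. Since
$\Gamma(x+\eta h)$ is at least as close to $x+\eta h$ as $x(t+\eta)$ is,
\[
\|v\|^2+\|\dot x-\xi\|^2\le\|h-\xi\|^2
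\le\Bigl\|h-\frac{x(t+\eta)-x}{\eta}\Bigr\|^2\longrightarrow\|v\|^2
\qquad(\eta\downarrow0).
\]
Hence $\xi\to\dot x$, which is \eqref{eq:ode}.
\end{remark}

\section{Conclusions}

The convergence of SF Reinforce follows from the single inequality
\eqref{eq:basic}, with policies that are only once continuously differentiable
and with no condition on the rate at which $\delta_n$ vanishes beyond
Assumption~\ref{as:steps}.

One point about the statement deserves mention. Let $H$ be the set of
equilibria of \eqref{eq:ode}. Clearly $H\subset\bar H$. When $\bar H$ is
introduced in \cite{bhatnagar}, the reverse inclusion is taken for granted.
That inclusion is a property of the ODE alone, and whenever it holds,
Theorem~\ref{thm:main} gives convergence to $H$. The appendix shows that it
holds for sufficiently smooth policies, including the usual softmax policies.
It also shows that under the hypotheses of \cite{bhatnagar} alone, both the
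inclusion and convergence to $H$ can fail. Thus $\bar H$ cannot be replaced by
$H$ in Theorem~\ref{thm:main}.

\appendix
\section{Equilibria and Chain Recurrent Points}

Nothing in this appendix is used above. The first result adapts a standard
argument \cite[Proposition 6.4]{benaim} to the rectangle.

\begin{proposition}\label{prop:sard}
If $F(H)$ has empty interior, then $\bar H=H$. This is the case when the
policies are $d$ times continuously differentiable in $\theta$.
\end{proposition}

\begin{proof}
Let $q(x)=\|\bar\Gamma(h(x))\|^2$. By the componentwise formula for
$\bar\Gamma$, the function $q$ is lower semicontinuous, vanishes exactly on
$H$, and satisfies $\frac{d}{dt}F(x(t))=-q(x(t))$ almost everywhere along
solutions. In particular, $H$ is compact.

Let $y\in C\setminus H$. Solutions have bounded speed and $q$ is bounded away
from zero near $y$. So there is $\eta>0$ such that every solution starting
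close enough to $y$ has $F\le F(y)-\eta$ from time $1$ on. Choose
$\alpha<\beta$ in $(F(y)-\eta,F(y))$ with $[\alpha,\beta]$ disjoint from
$F(H)$. Then $q$ is bounded away from zero on $\{\alpha\le F\le\beta\}$. Hence
there is $\tau\ge1$ such that solutions starting in $\{F\le\beta\}$ lie in
$\{F\le\alpha\}$ from time $\tau$ on. For small $\epsilon$, a jump shorter
than $\epsilon$ from $\{F\le\alpha\}$ lands in $\{F\le\beta\}$. By induction,
every piece of an $(\epsilon,\tau)$-chain from $y$ ends in $\{F\le\alpha\}$,
and the chain cannot return to $y$. Thus $y\notin\bar H$.

If the policies are $C^d$, so is $F$, by the formula in
Lemma~\ref{lem:returns}. Each point of $H$ is critical for the restriction of
$F$ to the relatively open face of $C$ that contains it. Sard's theorem
\cite{sard} states that the critical values of a real $C^d$ function on an
open subset of $\R^m$, $m\le d$, form a null set. There are finitely many
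faces, so $F(H)$ is null.
\end{proof}

Gradient flows of limited smoothness are known to admit non-critical chain
recurrent points \cite{hurley,tadic}. The cause is Whitney's phenomenon of a
function that is not constant on an arc of critical points \cite{whitney35}.
We show that SF Reinforce can actually accumulate at a non-critical point. As
in a flashing ratchet, switching $\delta_n$ moves a small potential well,
which carries the iterates along such an arc.

\begin{proposition}\label{prop:example}
There are a problem with twice continuously differentiable policies, all of
them proper, and sequences $a(n),\delta_n$ satisfying
Assumption~\ref{as:steps}, such that in either version $\theta(n)$ has a limit
point outside $H$ with probability at least $\frac12$.
\end{proposition}

\begin{proof}
\emph{The arc.} We follow Haj{\l}asz \cite{hajlasz}. By Assouad's theorem
\cite{assouad}, there are $m$ and $\gamma:[-1,1]\to\R^m$ with $\gamma(-1)=0$
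such that $\|\gamma(v)-\gamma(v')\|$ lies between two positive multiples of
$|v-v'|^{1/5}$. Let $\mathcal A$ be the image of $\gamma$. By Whitney's
extension theorem \cite{whitney34}, a function $W$ on $\mathcal A$ with
$|W(x)-W(x')|=O(\|x-x'\|^5)$ has a $C^4$ extension whose derivatives of orders
$1$ to $4$ vanish on $\mathcal A$. After a cutoff, we obtain a compactly
supported $W\in C^4(\R^m)$ with
\[
W(\gamma(v))=v,\qquad
\|\nabla W(x)\|=O\bigl(\operatorname{dist}(x,\mathcal A)^3\bigr).
\]

\emph{The objective.} Let $\alpha^1,\ldots,\alpha^N$ represent the classes of
$\Lambda=\frac\pi4\mathbb Z^m$ modulo $2\pi\mathbb Z^m$, and let
$Z\sim N(0,1)$. The densities of $Z,2Z,\ldots,NZ$ are linearly independent on
$[1,2]$. So there are smooth functions $\eta_j$ supported in $[1,2]$ with
$E[\eta_j(jZ)]=e^{j^2/2}$ and $E[\eta_j(j'Z)]=0$ for the other $j'\le N$. Put
$\Psi(x,y)=-\sum_j\eta_j(y)\sum_i\cos(x_i-\alpha^j_i)$. For a standard
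Gaussian $\Delta'$ in $\R^{m+1}$,
\begin{equation}\label{eq:well}
E\bigl[\partial_{x_i}\Psi((x,y)+j\Delta')\bigr]=\sin(x_i-\alpha_i^j)+O(|y|).
\end{equation}
Let $R\ge2$ and $\lambda_k=R^{-k}$. For
$\theta=(x,y,z)\in\R^m\times\R\times\R$, define
\[
f(\theta)=\frac{z^4}{4}-\frac{z^2}{2}+zW(x)+y^2
+\sum_{k\ge1}\lambda_k^3\,\Psi(x/\lambda_k,\,y/\lambda_k).
\]
The series converges uniformly together with its first two derivatives. Let
$C$ be a cube containing the $5$-neighborhood of
$\mathcal A\times\{(0,0)\}$. Let $F$ be a bounded $C^2$ function equal to $f$
on $C$, and take $M>\sup|F|$. Consider one non-terminal state with two
actions, both terminating at once, with costs $\pm M$ and probabilities
$\frac12(1\pm F(\theta)/M)$. The objective of this problem is $F$.

\emph{One stage.} A stage is labelled by a level $k$ and a number
$v\in[-1,1]$. Write $\lambda=\lambda_k$, and let $c$ be a point of
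$\lambda\Lambda$ nearest to $\gamma(v)$. The stage uses $\delta=j\lambda$,
where $\alpha^j$ represents $c/\lambda$. Its box is
\[
Q=\{\|x-c\|_\infty\le2\lambda,\ \ |y|\le\lambda^{3/2},\ \ |z|\le2\}.
\]
For large $k$ and $\theta\in Q$, we have
$F(\Pi(\theta+\delta\Delta))=f(\theta+\delta\Delta)$ unless
$\delta\|\Delta\|\ge1$. Gaussian tail bounds and integration by parts
therefore give
$b(\theta,\delta)=-E[\nabla f(\theta+\delta\Delta)]+O(\lambda^3)$.

The gradient of term $k'$ of the series is $O(\lambda_{k'}^2)$, and it
vanishes unless the $y$-coordinate is at least $\lambda_{k'}$. By Markov's
inequality with fourth moments, its contribution to $b$ is
$O(\lambda_{k'}^2\min\{1,(\lambda/\lambda_{k'})^4\})
=O(\lambda^2R^{-2|k'-k|})$. Using \eqref{eq:well} for $k'=k$, we find that on
$Q$ the equation $\dot\theta=b(\theta,\delta)$ reads
\begin{gather*}
\dot x_i=-\lambda^2\Bigl[\sin\frac{x_i-c_i}{\lambda}
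+O(R^{-2})+O(\lambda^{1/2})\Bigr],\\
\dot y=-2y+O(\lambda^2),\qquad \dot z=z-z^3-v+O(\lambda),
\end{gather*}
with constants independent of $R$, $k$ and $v$. Fix $R$ large, and then $k_0$
large, so that for $k\ge k_0$ the errors in the bracket total less than
$\frac12\sin(1/R)$. After a further increase of $k_0$, solutions starting in
$Q$ stay in $Q$, and at some time $\tau=\tau(k)\ge1$ they all satisfy the
following.
\begin{itemize}
\item[(a)] $\|x-c\|_\infty\le\lambda_{k+1}$,
$|y|\le\frac12\lambda_{k+1}^{3/2}$ and $|z|\le\frac32$.
\item[(b)] $z\ge\frac23$ if $v=-1$, and $z\le-\frac23$ if $v=1$. This holds
because $z-z^3+1>\frac12$ for $z\le\frac23$, and by symmetry.
\item[(c)] $z\ge\frac23$ if $v\le\frac14$ and initially $z\ge\frac12$. This
holds because $z-z^3>\frac13$ on $[\frac12,\frac23]$.
\end{itemize}

\emph{The schedule.} Start from $\theta(0)=0$. For $k=k_0,k_0+1,\ldots$ in
turn, let $v$ run through a finite grid from $-1$ up to $1$ and back to $-1$.
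Take the grid so fine that consecutive centers $c$ differ by at most
$\pi\lambda_k/4$ in each coordinate. The level changes only when $c=0$. So the
set described in (a) always lies in the interior of the next box.

Run the $\ell$th stage, $\ell\ge1$, as $J$ steps of \eqref{eq:alg} with
$a(n)=\tau/J$ and $\delta_n=\delta$. For this fixed $\delta$, the map
$b(\cdot,\delta)$ is Lipschitz and the noise has bounded variance. By Doob's
maximal inequality and Gronwall's lemma, the largest distance during the stage
between the iterates and the solution of $\dot\theta=b(\theta,\delta)$ tends
to zero in probability as $J\to\infty$, uniformly over starting points in $Q$.
The projection in \eqref{eq:alg} does not act while this distance is small.
Choose $J$ so large that $\tau^2/(J\delta^2)\le2^{-\ell}$ and that, with
probability at least $1-2^{-\ell-1}$, the distance is smaller than $\lambda$,
than $\frac16$, and than the margin by which (a) lies inside the next box.
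Then Assumption~\ref{as:steps} holds, and with probability at least $\frac12$
these bounds hold in every stage.

On that event, consider the upward sweep at any level. By (b) and (c), each
stage with $v\le\frac14$ ends with $z\ge\frac12$, while the stage with $v=1$
ends with $z\le-\frac12$. So $z$ changes sign during a stage with
$v>\frac14$. The increments of $\theta(n)$ tend to zero almost surely, since
$\sum_na(n)^2\|Y_n\|^2<\infty$. Hence $\theta(n)$ has a limit point $(x,0,0)$
with $x\in\mathcal A$ and $W(x)\ge\frac14$. This point is interior to $C$, and
$\partial_zF=W(x)\neq0$ there, so it is not in $H$.
\end{proof}

By Theorem~\ref{thm:main}, $\bar H\not\subset H$ in this example. The sequence
$\delta_n$ constructed in it is not monotone.

\end{document}
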